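\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\var}{\operatorname{var}}

\title{On the Detection Boundary for Conditional Moment Inequalities with Vanishing Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper finds the minimax detection boundary, including its constant, for a conditional moment inequality whose conditional variance may vanish where the inequality is violated. The covariate is one dimensional and the outcome has a known bound. Under the alternative, the covariate density is bounded above and below, and the conditional mean and variance are bounded above by power functions centered at an unknown interior point. A single test, valid in finite samples, attains the boundary for all values of the exponents. When the variance bound is linear and the mean bound is flatter than linear, minimax power jumps from trivial to one at an explicit multiple of $n^{-1/2}$. The variance weighted KS statistic, truncated as in \citet{arm12}, misses the boundary by a power of $n$ whenever the variance exponent is positive.
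\end{abstract}

\section{Introduction}

This paper determines how much the power of variance weighted Kolmogorov-Smirnov (KS) tests can be improved when the conditional variance is not bounded away from zero. \citet{arm12} obtains critical values for such a test of $E(Y|X)\ge0$ with scalar $X$ and bounded $Y$. That paper assumes a lower bound on $\var(Y|X)$, and its statistic discards all intervals with small sample variance. The lower bound fails when a choice probability touches zero, or when errors are proportional to a mean that does. Regions of low variance are then the most informative ones.

Suppose that $|Y|\le1$, that $X$ has a density bounded above and below, and that for an unknown interior point $x_0$,
\[
E(Y|X=x)\le -a+C|x-x_0|^\gamma,\qquad \var(Y|X=x)\le V|x-x_0|^\beta .
\]
We show that the smallest violation $a$ that a uniformly valid test can detect uniformly over this class solves, up to a factor $1+o(1)$,
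\[
nK(a)=\frac{\log(1/a)}{\max\{\beta,\gamma\}},
\]
where $K(a)$ is an explicit information number. The lower bound applies to all tests. It is attained by one test that uses none of $\beta,\gamma,C,V$. Two features of the answer have no counterpart in the homoskedastic problem. The right hand side, which is the cost of not knowing $x_0$, can be smaller at first order than the logarithm of the inverse bandwidth. And for $\beta=1<\gamma$ the logarithms cancel, leaving a sharp threshold at the parametric rate. We also show that the truncated KS statistic loses a power of $n$ over this class for every $\beta>0$. A smaller truncation point with a valid nonrandom critical value can remove this loss only by creating one at $\beta=0$.

The closest results for moment inequalities are those of \citet{arm14}, \citet{armchan} and \citet{chet}, whose tests adapt to $\gamma$ at the rate $(\log n/n)^{\gamma/(1+2\gamma)}$. The last two papers assume a nondegenerate conditional variance, and \citet{chet} proves that the rate is optimal in that setting. Exact constants are known for Gaussian white noise from \citet{lt} and \citet{ds}. For $\beta=0$ and $\gamma\le1$ our constant is theirs, and our lower bound follows their method of averaging likelihood ratios over disjoint windows. For $\beta<\min\{1,\gamma\}$ our exponent is the one that \citet{gaiffas} finds for pointwise estimation when the design density has a pole. To our knowledge the testing boundary for $\beta>0$ has not been derived before.

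The test is built from known parts. Products of the form $\prod_i(1-\lambda_iY_i)$ are used for inference on bounded means by \citet{wsr}, and their link to Kullback-Leibler projections is developed by \citet{ht}. We bound them with an inequality of \citet{fgl}. Critical values that depend on scale follow \citet{ds} and \citet{walther}. Selecting hypotheses on part of the sample goes back at least to \citet{cox}; \citet{kr} use it for inference on a smallest mean. The new step is an argument that screening either narrows the location of $x_0$ within a long interval to a few places, or finds so many other violations that the location is not needed. Further work on conditional moment inequalities includes \citet{as}, \citet{clr}, \citet{lsw} and \citet{arm15,arm18}.

\section{Setup}\label{setup_sec}

The data are $n\ge3$ iid pairs $(X_i,Y_i)$ in $[0,1]\times[-1,1]$. The null hypothesis is the set $\mathcal P_0$ of all distributions on this rectangle with
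\[
E(Y|X)\ge0\quad a.s.
\]
The bound on $Y$ is known and has been scaled to one. Uniform size control requires some restriction of this kind \citep{bs}. Fix a level $\alpha\in(0,1)$.

Fix also $\gamma>0$, $\beta\ge0$, $C,V>0$ and $0<\underline f\le1<\overline f$, with $V\le1$ if $\beta=0$. For $0<a<1$, let $\mathcal A(a)$ be the set of distributions on the same rectangle such that $X$ has a density between $\underline f$ and $\overline f$ and, for some $x_0\in[1/4,3/4]$ and almost all $x$,
\begin{align}\label{alt_eq}
E(Y|X=x)\le -a+C|x-x_0|^\gamma,\qquad \var(Y|X=x)\le V|x-x_0|^\beta .
\end{align}
In the model $\theta\le E(W|X)$ one has $Y=W-\theta$, and $a$ is the distance from $\theta$ to the identified set. A binary $W$ whose success probability touches zero gives $\beta=\gamma$. Errors proportional to a mean that touches zero give $\beta=2\gamma$. If $W$ is a scaled difference of indicators of two disjoint events, whose probabilities vanish linearly and are tangent to each other, one can have $\beta=1$ and $\gamma=2$.

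The statistic of \citet{arm12} is
\[
T_n=\Bigl|\inf_{I:\,\hat\sigma(I)\ge\underline\sigma_n}\frac{E_nY1_I(X)}{\hat\sigma(I)}\Bigr|_-,
\qquad \hat\sigma^2(I)=E_nY^21_I(X)-[E_nY1_I(X)]^2 .
\]
Here $I$ ranges over open intervals, $E_n$ is the sample mean, $\underline\sigma_n>0$ is nonrandom, $|t|_-=\max\{-t,0\}$, and $T_n=0$ if no interval qualifies. That paper requires $n\underline\sigma_n^2/(\log n)^5\to\infty$.

We compare $T_n$ with the following test $\phi_n^*$. Put
\[
L=\log n,\qquad n_1=\lceil n/L\rceil,\qquad \tau=L^3,\qquad M=\lceil L^4\rceil,\qquad J=1+\lfloor\log_2n\rfloor .
\]
A dyadic interval is a subset of $[0,1]$ of the form $[(l-1)2^{-j},l2^{-j})$ with $0\le j<J$. For a weight function $\lambda:[0,1]\to[0,1)$, define
\[
\ell(\lambda)=\sum_{i>n_1}\log\{1-\lambda(X_i)Y_i\}.
\]

\emph{Screening.} Let $Y_i^\circ=\max\{Y_i,-1/(2\tau)\}$, and give each dyadic interval $I$ two scores,
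\[
S_1(I)=\sum_{i\le n_1}Y_i^2\,1_I(X_i),\qquad S_2(I)=\sum_{i\le n_1}\{Y_i^\circ+\tau (Y_i^\circ)^2\}1_I(X_i).
\]
For each dyadic interval $B$, called a block, and each dyadic length $\delta\in[1/n,|B|]$, divide $B$ into cells of length $\delta$. For each score separately, keep the $M$ cells with the lowest values, or all cells if there are fewer than $M$. Break ties from left to right.

\emph{Weights.} For each $\delta$ and each score, add two kinds of weights to a list attached to $B$. The flat weights are $2^{-j}1_U$ for $1\le j\le J$, where $U$ is the union of the kept cells. The kernel weights are
\begin{align}\label{kernel_eq}
\lambda(x)=(1-L^{-1/4})\,\frac{(\tilde a-\tilde Cr^{\tilde\gamma})_+}{(\tilde a-\tilde Cr^{\tilde\gamma})_++\tilde Vr^{\tilde\beta}},
\qquad r=|x-z|+\delta .
\end{align}
Here $z$ is the midpoint of a kept cell, and each of $\tilde\gamma,\tilde\beta,\log\tilde a,\log\tilde C,\log\tilde V$ ranges over $L^{-2}\mathbb Z\cap[-L,L]$, with $\tilde\gamma>0$ and $\tilde\beta\ge0$. Counting repetitions, the list has a nonrandom length $G_B=O(L^{20})$.

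\emph{Decision.} The test rejects if, for some block $B$ and some $\lambda$ on its list,
\begin{align}\label{reject_eq}
\ell(\lambda)\ge\log\frac{JG_B}{\alpha|B|}.
\end{align}
The powers of $L$ are chosen to keep the proof short and are not meant as practical recommendations.

\section{Detection Boundary}

For $u>0$ write $m(u)=(a-Cu^\gamma)_+$ and $v(u)=Vu^\beta$, and let $h=(a/C)^{1/\gamma}$. Define
\begin{align}\label{K_eq}
k(m,v)=\int_0^m\frac{t\,dt}{t+v}=m-v\log\Bigl(1+\frac mv\Bigr),
\qquad K(a)=2\underline f\int_0^h k(m(u),v(u))\,du .
\end{align}
Since $K$ is continuous and increasing, there is a unique $a_n^*\in(0,1)$ with
\begin{align}\label{boundary_eq}
nK(a_n^*)=\frac{\log(1/a_n^*)}{\max\{\beta,\gamma\}} .
\end{align}
The first theorem states that $a_n^*$ is the detection boundary. The tests in its first part may be randomized and may depend on all the constants that define $\mathcal A(a)$.

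\begin{theorem}\label{main_thm}
Fix $\gamma,\beta,C,V,\underline f,\overline f$ as in Section \ref{setup_sec}, and let $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(i)] There are distributions $Q_n\in\mathcal P_0$, each with $E(Y|X)=0$, such that every sequence of tests $\phi_n$ satisfies
\[
\inf_{P\in\mathcal A((1-\varepsilon)a_n^*)}E_P\phi_n\le E_{Q_n}\phi_n+o(1).
\]
\item[(ii)] The test $\phi_n^*$, whose definition involves only $n$ and $\alpha$, has $\sup_{P\in\mathcal P_0}E_P\phi_n^*\le\alpha$ for every $n\ge3$, and
\[
\inf_{P\in\mathcal A((1+\varepsilon)a_n^*)}E_P\phi_n^*\to1 .
\]
\end{itemize}
\end{theorem}

Equation (\ref{boundary_eq}) can be solved asymptotically. As $a\to0$ we have $K(a)\sim\underline f\,c\,a^\rho$, with an additional factor $\log(1/a)$ in case 2, where $\rho$ and $c$ are as follows.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{clll}
\hline
\text{Case}&\text{Exponents}&\rho&c\\
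\hline
1&\beta<\min\{1,\gamma\}\quad&2+(1-\beta)/\gamma\quad&V^{-1}C^{-(1-\beta)/\gamma}\int_0^1(1-t^\gamma)^2t^{-\beta}\,dt\\
2&\beta=1<\gamma&2&V^{-1}(1-1/\gamma)\\
3&1<\beta<\gamma&1+1/\beta&2\pi V^{-1/\beta}/\{(1+\beta)\sin(\pi/\beta)\}\\
4&\beta=\gamma&1+1/\gamma&2C^{-1/\gamma}\int_0^1k(1-t^\gamma,Vt^\gamma/C)\,dt\\
5&\beta>\gamma&1+1/\gamma&2C^{-1/\gamma}\gamma/(1+\gamma)\\
\hline
\end{array}
\]
It follows that
\begin{align}\label{rates_eq}
a_n^*\sim\Bigl(\frac{\log n}{\rho\max\{\beta,\gamma\}\,c\underline f\,n}\Bigr)^{1/\rho}\ \text{ in cases 1, 3, 4, 5},
\qquad
a_n^*\sim\Bigl(\frac{V}{(\gamma-1)\underline f\,n}\Bigr)^{1/2}\ \text{ in case 2}.
\end{align}

When $v$ is much larger than $m$, the number $k(m,v)$ is close to the Gaussian information $m^2/(2v)$. When $v$ is much smaller, it is close to $m$. In that range the difficulty is to rule out rare large values of $Y$ that would restore the inequality. This is why the rate stops improving once $\beta$ reaches $\gamma$.

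In cases 3 and 5, most of $K(a)$ comes from a window whose width is of order $a^{1/\min\{\beta,\gamma\}}$. A Bonferroni correction over translates of this window would put $\min\{\beta,\gamma\}$ in the denominator of (\ref{boundary_eq}). Screening replaces the minimum by the maximum. \citet{arm12} observes that restricting attention to a fixed set of positive measure does not change the critical value at first order. The screening step here keeps a polynomially small fraction of the relevant block, and so does change it.

In case 2, information is spread evenly over the dyadic distances from $x_0$ between $a$ and $h$. Adding it up gains a logarithm, which cancels the cost of searching for $x_0$. No single interval captures this gain. Indeed, if $X$ is uniform, $E(Y|X)\ge-a$ and $\var(Y|X)=V|X-x_0|$, then every interval $I\subset[0,1]$ has
\[
\frac{-\sqrt n\,EY1_I(X)}{\var(Y1_I(X))^{1/2}}\le\frac{\sqrt n\,a|I|}{(V|I|^2/4)^{1/2}}=2a\sqrt{n/V}.
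\]
Thus at $a=(1+\varepsilon)a_n^*$ even the best interval, chosen with knowledge of $x_0$, has bounded drift. The test $\phi_n^*$ is consistent there without that knowledge.

The second theorem compares $T_n$ with the boundary. Its first part covers every nonnegative critical value, including those obtained by resampling or moment selection.

\begin{theorem}\label{ks_thm}
Fix the constants as in Theorem \ref{main_thm}. Let $r_0=\gamma/(1+2\gamma)$ and $0\le\kappa<\min\{1,2\gamma\}$.
\begin{itemize}
\item[(i)] If $n\underline\sigma_n^2\ge n^{-\kappa}$ and $a_n=o(n^{-(1+\kappa)r_0})$, then $\inf_{P\in\mathcal A(a_n)}P(T_n>0)\to0$.
\item[(ii)] Suppose that $\beta=0$, $\kappa>0$ and $n\underline\sigma_n^2\le n^{-\kappa}$. Let $t_n$ be nonrandom, with
\[
\limsup_n\sup_{P\in\mathcal P_0}P(\sqrt nT_n>t_n)\le\alpha .
\]
If $a_n=o(n^{-(1-\kappa)r_0})$, then $\inf_{P\in\mathcal A(a_n)}P(\sqrt nT_n>t_n)\to0$.
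\end{itemize}
Both statements also hold along subsequences.
\end{theorem}

The truncation of \citet{arm12} falls under part (i) with $\kappa=0$, and $1/\rho>r_0$ for every $\beta>0$. For example, with $\gamma=2$ and $\beta\ge2$ the minimax rate of that test is no better than $n^{-2/5}$, while the boundary is of order $(\log n/n)^{2/3}$. Taking $\kappa>0$ small and applying one part or the other along a subsequence shows more. No nonrandom, uniformly valid choice of $(\underline\sigma_n,t_n)$ comes within a factor $n^{o(1)}$ of the boundary both for $\beta=0$ and for a given $\beta>0$.

The examples behind part (i) have proportional errors or no errors. Such distributions are allowed because (\ref{alt_eq}) bounds the variance only from above. They lie outside the assumptions of \citet{arm12}, so they do not contradict its limit theorem. The loss comes from discarding intervals, and Theorem \ref{ks_thm} does not apply to the statistic of \citet{arm14}, which retains them and caps their weights.

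\section{Conclusion}

This paper gives the exact first order detection boundary for one conditional moment inequality with a known bound and a scalar covariate, over the alternatives (\ref{alt_eq}). A test with finite sample size control attains it adaptively. For $\beta>0$ this improves on the truncated variance weighted KS test by a power of $n$, and no uniformly valid test improves it further, even in the constant. The result is a minimax one, and its least favorable distributions change with $n$. We have not studied power at the boundary itself or in samples of moderate size.

\section*{Appendix A: Proof of Theorem \ref{main_thm}}

We first evaluate $K(a)$, then prove the lower bound, and then analyze the test. By (\ref{K_eq}), the function $k$ is homogeneous of degree one, increasing in $m$ and decreasing in $v$, and
\begin{align}\label{k_bounds_eq}
\frac{m^2}{2(m+v)}\le k(m,v)\le\min\Bigl\{m,\frac{m^2}{2v}\Bigr\}.
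\end{align}

\begin{lemma}
As $a\to0$, $K(a)$ has the behavior stated in the table.
\end{lemma}
\begin{proof}
Substituting $u=ht$ gives $K(a)=2\underline f\,ah\int_0^1k(1-t^\gamma,bt^\beta)\,dt$ with $b=Vh^\beta/a$. In case 4, $b=V/C$. In case 5, $b\to0$ and the integrand increases to $1-t^\gamma$. In case 1, $b\to\infty$ and $b$ times the integrand increases to $(1-t^\gamma)^2/(2t^\beta)$. Monotone convergence gives these rows.

In case 3, substitute $u=(a/V)^{1/\beta}t$. Since $\gamma>\beta$, monotone convergence gives
\[
\frac{K(a)}{2\underline f\,a(a/V)^{1/\beta}}\to\int_0^\infty k(1,t^\beta)\,dt
=\int_0^1s^{1/\beta}\,ds\int_0^\infty\frac{dt}{1+t^\beta}
=\frac{\pi}{(1+\beta)\sin(\pi/\beta)} .
\]
In case 2, the upper bound in (\ref{k_bounds_eq}) gives $K(a)\le\underline fV^{-1}a^2\log(h/a)+O(a^2)$. Integrating the lower bound over $[a/\eta,\eta h]$, and letting $a\to0$ and then $\eta\to0$, gives the same leading term. Finally, $\log(h/a)\sim(1-1/\gamma)\log(1/a)$.
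\end{proof}

This yields (\ref{rates_eq}). From now on $a=(1\pm\varepsilon)a_n^*$, with the minus sign for part (i), and $n$ is large. Put $H=\log(1/a)/\max\{\beta,\gamma\}$. In all five cases $\rho>1$ and
\begin{align}\label{scale_eq}
a=n^{-1/\rho+o(1)},\qquad H\asymp L,\qquad nK(a)/H\to(1\pm\varepsilon)^\rho .
\end{align}

\subsection*{The lower bound}

Fix a density between $\underline f$ and $\overline f$ that equals $\underline f$ on some subinterval of $[1/4,3/4]$. Let $\Delta=D_0a^{1/\max\{\beta,\gamma\}}$, with the constant $D_0$ so large that $\Delta\ge2h$ and, if $\beta>0$,
\begin{align}\label{spacing_eq}
V(\Delta/2)^\beta\ge a+Vh^\beta .
\end{align}
Place $N\asymp1/\Delta$ points $x_1,\dots,x_N$ at spacing $\Delta$ so that the disjoint windows $(x_j-h,x_j+h)$ lie in that subinterval. Then $\log N=H+O(1)$.

We use two point distributions of the kind that are extremal in the inequality of \citet{bennett}. For $x\ne x_j$ in window $j$, evaluate $m$ and $v$ at $|x-x_j|$ and put
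\[
v_1=(1-\sqrt a)v,\qquad b=m+v_1 .
\]
If $\beta>0$ then $b\to0$ uniformly, and if $\beta=0$ then $b\le V$. In either case $b\le1$. Under $Q=Q_n$, let $Y=0$ outside the windows. Inside them, let $Y=1$ with probability $b/(1+b)$ and $Y=-b$ otherwise. The conditional mean is zero, and the conditional variance in the windows is $b$.

Let $P_j$ agree with $Q$ except in window $j$, where the probability of $Y=1$ is lowered to $v_1/(1+b)$. There the mean is $-m$ and the variance is $(1+m)v_1\le v$. Outside window $j$ the mean is $0\le-a+C|x-x_j|^\gamma$. Points of other windows are at distance at least $\Delta/2$ from $x_j$, so their variance obeys (\ref{alt_eq}), by (\ref{spacing_eq}) if $\beta>0$ and because $b\le V$ if $\beta=0$. Hence $P_j\in\mathcal A(a)$.

The likelihood ratio of $P_j$ to $Q$ for an observation in window $j$ is $v_1/b$ if $Y=1$ and $1+m$ otherwise. Under $P_j$, its logarithm has conditional mean
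\[
\frac{(1+m)\log(1+m)-v_1\log(1+m/v_1)}{1+b}
\le\frac{k(m,v_1)+m^2/2}{1+b}\le k(m,v_1)\le\frac{k(m,v)}{1-\sqrt a},
\]
where we used $m^2/2\le b\,k(m,v_1)$ from (\ref{k_bounds_eq}). Since $\log^2(1+t)\le t^2/(1+t)$ for $t\ge0$, its conditional second moment is at most
\[
v_1\log^2(1+m/v_1)+m^2\le2m^2/b\le4k(m,v_1).
\]
Let $\Lambda_j$ be the likelihood ratio of the whole sample. Under $P_j$, $\log\Lambda_j$ has mean at most $(1+o(1))nK(a)$ and variance $O(L)$. By (\ref{scale_eq}), the inequality $(1-\varepsilon)^\rho<1-\varepsilon$ and Chebyshev's inequality,
\[
\max_jP_j(\Lambda_j>N^{1-\varepsilon})\to0 .
\]

Under $Q$ and given the covariates, the $\Lambda_j$ are independent with mean one. Split each into $\Lambda_j1\{\Lambda_j\le N^{1-\varepsilon}\}$ and a remainder, and center both at their conditional means. Before centering, the first part has second moment at most $N^{1-\varepsilon}$, and the remainder has mean $P_j(\Lambda_j>N^{1-\varepsilon})$. Therefore
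\[
E_Q\Bigl|\frac1N\sum_j\Lambda_j-1\Bigr|\le N^{-\varepsilon/2}+2\max_jP_j(\Lambda_j>N^{1-\varepsilon})\to0 .
\]
Every test thus has $N^{-1}\sum_jE_{P_j}\phi_n\le E_Q\phi_n+o(1)$, which proves part (i).

\subsection*{The size and power of the test}

Condition on the first $n_1$ observations, which fixes all lists. Under the null, $e^{\ell(\lambda)}$ is a product of independent nonnegative variables with means at most one. By Markov's inequality, (\ref{reject_eq}) has probability at most $\alpha|B|/(JG_B)$. Since $\sum_B|B|=J$, the size is at most $\alpha$.

Now let $a=(1+\varepsilon)a_n^*$ and $P\in\mathcal A(a)$, and write $g(x)=E(Y|X=x)$. All bounds below are uniform in $P$. The right hand side of (\ref{reject_eq}) is $\log(1/|B|)+O(\log L)$, and in particular it is less than $2L$.

We use two elementary facts. First, let $\psi(\lambda)=\int_0^\lambda t(1-t)^{-1}dt$, so that $\psi(\lambda)\le\lambda^2/\{2(1-\lambda)\}$. For $y\le1$ and $0\le\lambda<1$,
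\begin{align}\label{fan_eq}
\log(1-\lambda y)=-\lambda y-y^2\int_0^\lambda\frac{t\,dt}{1-ty}\ge-\lambda y-\psi(\lambda)y^2 .
\end{align}
This is the inequality of \citet{fgl}. Second, wherever $g(X)\le-m\le0$, the variable
\begin{align}\label{raise_eq}
Y'=1-(1-Y)\frac{1+m}{1-g(X)}
\end{align}
satisfies $Y\le Y'\le1$, $E(Y'|X)=-m$ and $\var(Y'|X)\le\var(Y|X)$.

The next lemma shows that a correctly placed kernel collects all of the information $nK(a)$.

\begin{lemma}\label{kernel_lem}
Suppose that $\delta\ge1/n$ and $\int_0^\delta k(m(u),v(u))\,du=o(K(a))$, and let $z$ be nonrandom with $|z-x_0|\le\delta$. For a nonrandom choice of the grid parameters, the weight (\ref{kernel_eq}) satisfies $\ell(\lambda)\ge(1-o_P(1))nK(a)$.
\end{lemma}
\begin{proof}
Round $\gamma,\beta,\log a$ down and $\log C,\log V$ up to the grid. Evaluate $m$, $v$ and $k=k(m,v)$ at $r=|x-z|+\delta$, and put $\lambda^*=m/(m+v)$. The direction of rounding gives $\lambda\le\lambda^*$, and in particular $\lambda=0$ for $r\ge h$. For $1/n\le r\le1$, rounding an exponent changes the corresponding power of $r$ by a factor of at most $e^{1/L}$. Hence, for each fixed $\eta\in(0,1)$, $\lambda/\lambda^*\to1$ uniformly over $\delta\le r\le(1-\eta)h$.

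Since $r\ge|x-x_0|$, we have $g(x)\le-m$ and $\var(Y|X=x)\le v$ wherever $r<h$. Define $Y'$ there by (\ref{raise_eq}), and put $Z=-\lambda Y'-\psi(\lambda)Y'^2$, with $Z=0$ elsewhere. By (\ref{fan_eq}), $\ell(\lambda)\ge\sum_{i>n_1}Z_i$.

The function $t\mapsto tm-\psi(t)v$ is concave, vanishes at zero and equals $k$ at $t=\lambda^*$. Also $\psi(\lambda)\le L^{1/4}\lambda^2/2$, and $\lambda^*m\le2k$ by (\ref{k_bounds_eq}). For $r<h$ these facts give
\begin{align*}
E(Z|X)&\ge\lambda m-\psi(\lambda)(v+m^2)\ge(\lambda/\lambda^*)k-aL^{1/4}k,\\
E(Z^2|X)&\le4L^{1/2}\lambda^2(v+m^2)\le8L^{1/2}k .
\end{align*}
Because $k$ is nonincreasing in $r$,
\[
\int_\delta^{(1-\eta)h}k\,dr\ge(1-\eta)\int_0^hk\,dr-\int_0^\delta k\,dr .
\]
The set $\{x:r<h\}$ lies in $[0,1]$, where the density is between $\underline f$ and $\overline f$. So $\sum_{i>n_1}Z_i$ has mean at least $(1-\eta-o(1))nK(a)$ and variance $O(L^{3/2})$. Since $nK(a)\asymp L$ and $\eta$ is arbitrary, Chebyshev's inequality finishes the proof.
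\end{proof}

The flat weights are used when screening does not keep the cell containing $x_0$. Let $\bar Y$ stand for either $Y$ or $Y^\circ$, so that $Y\le\bar Y\le1$, and define the additive set functions
\[
\mu(U)=-nE\bar Y1_U(X),\qquad q(U)=nE\bar Y^21_U(X).
\]

\begin{lemma}\label{flat_lem}
Let $U$ be nonrandom. Suppose that $q(U)\le R\mu(U)$ and $\mu(U)\ge RL^2/96$ for some $R\in[1,48L^2]$. Then, for some $1\le j\le J$, $\ell(2^{-j}1_U)\ge2L$ with probability $1-O(L^{-2})$.
\end{lemma}
\begin{proof}
Take $\lambda=2^{-j}\in(1/(4R),1/(2R)]$ and $Z=-(\lambda\bar Y+\lambda^2\bar Y^2)1_U(X)$. As $\psi(\lambda)\le\lambda^2$, (\ref{fan_eq}) gives $\ell(\lambda1_U)\ge\sum_{i>n_1}Z_i$. We have
\[
nEZ\ge\lambda\mu(U)/2\ge L^2/768,\qquad nEZ^2\le4\lambda^2q(U)\le4nEZ .
\]
The claim follows from Chebyshev's inequality.
\end{proof}

By conditioning, Lemma \ref{flat_lem} also applies to sets determined by the first $n_1$ observations.

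We now choose the cell length. In cases 1 and 4, take a dyadic $\delta\in(h/(2L),h/L]$. In cases 2, 3 and 5, take a dyadic $\delta$ with
\begin{align}\label{delta_eq}
1\le n\underline f\,a\delta<2 .
\end{align}
Since $L\asymp nK(a)\le2nah$, the product $na\delta$ is bounded away from zero in every case, so $\delta\ge1/n$. By (\ref{k_bounds_eq}), $\int_0^\delta k\,du$ is $O(a^2\delta^{1-\beta})$ in case 1 and at most $a\delta$ otherwise. In each case this is $o(K(a))$.

Let $I_0$ be the cell of length $\delta$ containing $x_0$. Suppose that $B\supset I_0$ is a block with
\begin{align}\label{block_eq}
\log(1/|B|)=H+O(\log L).
\end{align}
By Lemma \ref{kernel_lem} and (\ref{scale_eq}), a kernel weight at the midpoint of $I_0$ satisfies (\ref{reject_eq}) for this $B$ with probability tending to one. This weight is on the list of $B$ whenever $I_0$ is kept. It therefore suffices to find such a block and to show that, with probability tending to one, either $I_0$ is kept or a flat weight causes rejection.

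\paragraph{Cases 1 and 4.} Take $B=I_0$. Then (\ref{block_eq}) holds because $\max\{\beta,\gamma\}=\gamma$, and $I_0$ is always kept.

\paragraph{Cases 2 and 3.} Use $\bar Y=Y$ and the score $S_1$. By (\ref{rates_eq}) and (\ref{delta_eq}), $\delta\asymp a$ in case 2 and $\delta\asymp a^{1/\beta}/L$ in case 3. In both, $\delta^\beta=O(a)$ and $\delta=o(h)$. Let $B$ be the longest dyadic interval containing $x_0$ with $C|B|^\gamma\le a/2$. It contains $I_0$ and satisfies (\ref{block_eq}). On $B$ we have $g\le-a/2$, so every cell $I\subset B$ has $\mu(I)\ge1/2$. Since $g^2\le-g$ on $I_0$,
\[
q(I_0)\le n\overline fV\delta^{1+\beta}+\mu(I_0)=O(1)+\mu(I_0).
\]
If $\mu(I_0)\ge L^2$, apply Lemma \ref{flat_lem} with $U=I_0$ and $R=2$. The resulting weight is on the list of the block $I_0$, so the test rejects with probability tending to one.

Otherwise $q(I_0)\le2L^2$. Put $\omega=n_1/n\in[1/L,3/(2L)]$. The score $S_1(I)$ is a sum of independent variables in $[0,1]$, and its mean is $\omega q(I)$. Chernoff's bounds give
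\[
P(S_1(I_0)>6L)\le e^{-L},\qquad P(S_1(I)\le6L)\le e^{-3L}\ \text{ if }q(I)>24L^2 .
\]
There are at most $n$ cells. So with probability tending to one, every cell with $S_1(I)\le S_1(I_0)$ has $q(I)\le24L^2$. On this event, if $I_0$ is not kept, the union $U$ of the $M$ kept cells has $\mu(U)\ge L^4/2$ and $q(U)\le48L^2\mu(U)$. Lemma \ref{flat_lem} applies with $R=48L^2$.

\paragraph{Case 5.} Use $\bar Y=Y^\circ$ and the score $S_2$, and again write $\omega=n_1/n$. Here $\delta\asymp a^{1/\gamma}/L$. Let $B$ be the longest dyadic interval containing $x_0$ with $V|B|^\beta\le a/\tau^2$. It satisfies (\ref{block_eq}), and it contains $I_0$ because $\beta>\gamma$ and $a$ is polynomially small.

We first bound the score of $I_0$. On $I_0$ we have $g\le-a/2$, so we may define $Y'$ by (\ref{raise_eq}) with $m=a/2$. There $E(Y'^2|X)\le V\delta^\beta+a^2=O(an^{-\zeta})$ for some $\zeta>0$. By (\ref{delta_eq}),
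\[
nEY'1_{I_0}(X)\le-1/2,\qquad nEY'^21_{I_0}(X)=O(n^{-\zeta}).
\]
The summand $Y^\circ+\tau(Y^\circ)^2$ is a nondecreasing function of $Y$, and this function is at most $y+\tau y^2$ at each $y$. Hence
\[
S_2(I_0)\le\sum_{i\le n_1}(Y_i'+\tau Y_i'^2)1_{I_0}(X_i)\le-\omega/2+O_P(n^{-\zeta/2}),
\]
and $S_2(I_0)\le-\omega/4$ with probability tending to one.

Next we show that any cell of $B$ with so low a score violates the null. For $s\ge-1/2$,
\begin{align}\label{exp_eq}
e^{-(s+s^2)/8}\le1-\frac s8-\frac{s^2}{16}+s^21\{s>1\}.
\end{align}
For $s\le1$ this follows from $e^{-t}\le1-t+t^2$, valid for $t\ge-1$. For $s>1$ the left side is below one and the right side is above one. On $B$ we have $g\le C|B|^\gamma\le1/(2\tau)$. So $Y^\circ>1/\tau$ implies $Y^\circ=Y\le2(Y-g(X))$, and on $B$,
\[
\tau^2E[(Y^\circ)^21\{Y^\circ>1/\tau\}|X]\le4\tau^2\var(Y|X)\le4a .
\]
Apply (\ref{exp_eq}) with $s=\tau Y^\circ$. Since $4n_1\overline fa\delta=O(\omega)$ is eventually less than one, every cell $I\subset B$ satisfies
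\[
Ee^{-\tau S_2(I)/8}\le\exp\Bigl\{\frac{\omega\tau}8\Bigl(\mu(I)-\frac\tau2q(I)\Bigr)+1\Bigr\}.
\]
If $\mu(I)-\tau q(I)/2\le1/8$, Markov's inequality gives
\[
P(S_2(I)\le-\omega/4)\le e^{1-\omega\tau/64}\le e^{1-L^2/64}.
\]
Take a union bound over the at most $n$ cells. With probability tending to one, every cell $I\subset B$ with $S_2(I)\le S_2(I_0)$ has $\mu(I)>1/8+\tau q(I)/2$. On this event, if $I_0$ is not kept, the union $U$ of the $M$ kept cells has $\mu(U)\ge L^4/8$ and $q(U)\le\mu(U)$. Lemma \ref{flat_lem} applies with $R=1$. This proves part (ii). \qed

\section*{Appendix B: Proof of Theorem \ref{ks_thm}}

Throughout, $X$ is uniform, $u=|X-1/2|$ and $a=a_n$. The arguments apply unchanged along subsequences.

For part (i), note that $\mathcal A(a)$ shrinks as $a$ grows. We may therefore assume that $a\ge n^{-(1+\kappa)r_0}/L$. Then $na^{1/\gamma}\to\infty$, because $\kappa<2\gamma$. Let $Y=W-a$, where $c_1u^\gamma\le W\le c_2u^\gamma$ for constants $0<c_1\le c_2\le1$. The choice $W=\min\{C,1\}u^\gamma$ gives a member of $\mathcal A(a)$ for all $\beta$ and $V$. The argument also covers bounded proportional errors of this form.

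Put $r=(a/c_1)^{1/\gamma}$ and $D=2^{1/\gamma}$. Then $Y\ge-a$ always, $Y\ge0$ when $u\ge r$, and $Y\ge a$ when $u\ge Dr$. Since $nr\to\infty$, the following hold with probability tending to one:
\begin{itemize}
\item at most $3nr$ observations have $u<r$;
\item each of the two intervals on which $Dr\le u\le(D+4)r$ contains more than $3nr$ observations;
\item at most $3(D+4)nr$ observations have $u\le(D+4)r$.
\end{itemize}
On this event, an interval $I$ with $E_nY1_I(X)<0$ meets $\{u<r\}$ and contains neither of the two flanking intervals. It therefore lies in $\{u\le(D+4)r\}$, where $|Y|=O(a)$. So
\[
\hat\sigma^2(I)\le E_nY^21_I(X)=O(a^{2+1/\gamma})=o(n^{-1-\kappa}).
\]
Every such interval is discarded, and $T_n=0$.

For part (ii), we first bound $t_n$ from below. Let $\eta=(1-\alpha)/2$ and $b=2n^{-\kappa}/\eta$. Consider the null distribution in which $Y$ is independent of $X$, equal to $1$ with probability $b/(1+b)$ and to $-b$ otherwise. Write $N_I$ for the number of observations in $I$, and take $I=(0,\eta/(nb))$. Then $N_I=(1+o_P(1))\eta^2n^\kappa/2$. With probability at least $1-\eta$, none of these observations has $Y=1$. In that event
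\[
n\hat\sigma^2(I)=N_Ib^2(1-N_I/n)=(2+o_P(1))n^{-\kappa}.
\]
So with probability at least $1-\eta-o(1)$, the interval is retained and $\sqrt nT_n\ge\sqrt{N_I}>\eta n^{\kappa/2}/2$. As $1-\eta>\alpha$, size control forces $t_n\ge\eta n^{\kappa/2}/2$ for large $n$.

Now let $Y=-m(u)+s\xi$, where $\xi$ is an independent symmetric random sign and $s=\min\{\sqrt V,1/2\}$. For large $n$ this distribution is in $\mathcal A(a)$ with $\beta=0$, and $|Y|\ge s/2$. Intervals pick out at most $n^2$ nonempty subsets of the sample. By Hoeffding's inequality, with probability at least $1-2/n$, all of them satisfy $|\sum_i\xi_i1_I(X_i)|\le(6N_IL)^{1/2}$. Let $N_0=O_P(nh)$ be the number of observations with $u<h$. Then $\sum_im(u_i)1_I(X_i)\le a(N_IN_0)^{1/2}$. Uniformly over intervals with $N_I>0$,
\[
R_I:=\frac{-\sum_iY_i1_I(X_i)}{\{\sum_iY_i^21_I(X_i)\}^{1/2}}\le\frac{2a\sqrt{N_0}}s+2\sqrt{6L}=o_P(n^{\kappa/2})
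\]
on that event, because $na^2h=o(n^\kappa)$. Finally,
\[
\frac{-\sqrt nE_nY1_I(X)}{\hat\sigma(I)}=\frac{R_I}{(1-R_I^2/n)^{1/2}} .
\]
Since $\kappa<1$, it follows that $\sqrt nT_n=o_P(n^{\kappa/2})$, and the rejection probability tends to zero. \qed

\end{document}
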